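# On Universal Landmarks and the Gain of Visual Autoregressive Models: A Tight Key-Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Visual Autoregressive (VAR) model grows an $n\times n$ token map from one token by alternating up-interpolation and attention. Its cost has so far been analyzed as if the resulting tokens were arbitrary. We ask how many of its $\Theta(n^2)$ keys the model needs. The answer is governed by its *gain* $\Gamma$, the largest product of Lipschitz constants of consecutive layers.

Let the hidden dimension $d$ and the entry bound $R$ be at most $2^{o(\log n/\log\log n)}$, and let the target error be $1/\mathrm{poly}(n)$. We prove two unconditional results.

- **Negative.** For every $\Gamma\le n$, some model of gain at most $\Gamma$ needs $\Gamma^2n^{-o(1)}$ keys, even if they are chosen after the tokens are known.
- **Positive.** One weighted set of $\Gamma^2n^{o(1)}$ key positions serves *all* weights and *all* initial tokens of gain at most $\Gamma$. Given a table that is independent of the weights, $\Gamma^4n^{o(1)}$ preprocessing makes every output pixel available in $n^{o(1)}$ time.

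In particular, the whole model runs in almost quadratic time when $\Gamma\le\sqrt n$, far beyond the range $d=O(\log n)$, $R=o(\sqrt{\log n})$.

## 1 Introduction

VAR models [TJY+24] generate images scale by scale. Ke, Li, Liang, Sha, Shi and Song [KLL+25] formalized them and studied whether the direct $n^{4+o(1)}$ evaluation can be improved. They applied the attention dichotomy of Alman and Song [AS23] layer by layer, and placed a transition at entry size $R=\Theta(\sqrt{\log n})$.

That dichotomy concerns arbitrary tokens, and VAR tokens are far from arbitrary. They all descend from one token, and interpolation is the only operation that creates new positions. Interpolation by a factor $\alpha$ brings neighboring tokens $\alpha$ times closer, while attention may pull them apart again. This suggests a question:

> *How many keys does a pyramid grown from a single token need, and can their positions be fixed in advance?*

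Our contributions are as follows.

- **Computational Limits:** Attention alone, with no residual connections, feed-forward layers or positional encodings, can turn gain $\Gamma$ into about $\Gamma^2$ indispensable keys.
- **Provably Efficient Criteria:** About $\Gamma^2$ keys always suffice. They lie on subgrids that depend on neither the weights nor the initial token.

### 1.1 Our Results

**Theorem 1.1** (Informal version of Theorem 4.2). *For every $1\le\Gamma\le n$, there is a VAR model with $d=O(\sqrt{\log n})$, $R=2^{O(\sqrt{\log n})}$ and gain at most $\Gamma$ whose last transformer layer needs $\Gamma^2n^{-o(1)}$ keys. The same lower bound holds for the approximate rank of its attention matrix.*

**Theorem 1.2** (Informal version of Theorem 5.4). *Let $d,R\le2^{o(\log n/\log\log n)}$. In $n^{1+o(1)}$ time one can tabulate $\Gamma^2n^{o(1)}$ weighted positions, called landmarks, with the following property. In every VAR model of gain at most $\Gamma$, attending only to the landmarks changes the output by at most $1/\mathrm{poly}(n)$. Given the weights and the initial token, any pixel can be computed in $n^{o(1)}$ time after $\Gamma^4n^{o(1)}$ preprocessing.*

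For example, take the cubic B-spline kernel and suppose each layer is $\alpha^\theta$-Lipschitz, with $0\le\theta\le1$. Then $n^{2\theta+o(1)}$ keys suffice, and the image costs $n^{\max(2,4\theta)+o(1)}$ time. For polylogarithmic $d,R$ and $o(\log n/\log\log n)$ scales, the gain is automatically $n^{o(1)}$, so there is no transition at $R=\sqrt{\log n}$.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the lower and upper bounds. Sections 6 and 7 discuss limitations and conclude. The two main lemmas are proved in the appendix.

## 2 Related Work

### 2.1 Visual Autoregressive Models

The closest work is [KLL+25], whose model we use. Its algorithm assumes $d=O(\log n)$ and $R=o(\sqrt{\log n})$, and computes every token. That assumption and a bound on the gain are incomparable. Its lower bound applies worst-case hardness to the last layer without showing that the pyramid can produce a hard input. It also assumes SETH, which has since been refuted together with ETH (see [MIT26]). Empirical methods such as SparVAR [LWB+26] and HACK++ [QJL+26] exploit attention patterns observed in trained models.

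### 2.2 Acceleration of Attention

**Algorithms and coresets.** For arbitrary tokens, subquadratic attention is known for small entries [AS23] and for constant dimension [GHS+25, HC26]. If $\rho$ bounds the logits, coresets for arbitrary keys have size about $\sqrt d\,e^\rho/\epsilon$, which is nearly optimal [LAK26, Coh26]. Chen et al. [CFI+26] improve the dependence on $\epsilon$ at high temperature, and WildCat [SM26] uses weighted coresets. These summaries are built from the tokens. Ours is chosen before the weights, and tolerates inverse-polynomial error together with superpolylogarithmic logits.

**Borrowed techniques.** Local Taylor expansion of the exponential kernel goes back to the fast Gauss transform [GS91]. Approximating holomorphic images by spans of Taylor coefficients follows [CD16], and reducing quadrature rules by Carathéodory's theorem follows [LL12]. The lower bound uses the exponential growth of oscillations with depth [Tel16], and compares a nonlinear subdivision scheme with a linear one, as in [WD05].

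## 3 Model Formulation

### 3.1 Notations

Write $\langle m\rangle=\{0,\dots,m-1\}$. A *map of side $m$* is a function $Z:\langle m\rangle^2\to\mathbb R^d$, and its values are *tokens*. Vectors carry the Euclidean norm $|\cdot|$, and matrices carry the operator norm. The error of a map is the largest error of a token. Logarithms are binary. Running times refer to the real RAM with exponentiation.

### 3.2 Stage 1: Token Maps Generation

**Definition 3.1** (Up-interpolation). Fix a Lipschitz, piecewise cubic kernel $W$ that vanishes outside $(-2,2)$ and satisfies $\sum_{a\in\mathbb Z}W(t-a)=1$. Interpolation from side $m$ to a proper multiple $m'$ is
$$\phi_{\rm up}(X)(i,j)=\sum_{a,b\in\langle m\rangle}U_{ia}U_{jb}X(a,b),\qquad U_{ia}=W(im/m'-a).$$

The formula in [KLL+25] leaves fractional indices and the boundary unspecified. We evaluate $W$ at the fractional offset, as is standard, and pad with zeros. Replicating the boundary instead would make every Stage 1 map constant.

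Let $\kappa\ge1$ be a constant such that every curve $x(t)=\sum_aW(t-a)x_a$ satisfies
$$|x(t)|\le\kappa\max|x_a|,\qquad |x'(t)|\le\kappa\max|x_{a+1}-x_a|\quad\text{a.e.},\tag{1}$$
where only indices at distance less than $2$ from $t$ enter. The second bound exists by summation by parts. For the cubic B-spline, $x(t)$ and $x'(t)$ are convex combinations of these values and differences, so $\kappa=1$.

**Definition 3.2** (Attention layer). Put $M=W_QW_K^\top$ and $V=W_V^\top$. With $z$ ranging over the input tokens (the *keys*), the layer replaces each input token $x$ by
$$F(x)=\frac{\sum_z e^{x^\top Mz}\,Vz}{\sum_z e^{x^\top Mz}}.\tag{2}$$
Its attention matrix is $A=(e^{x^\top Mz})_{x,z}$. With the keys held fixed, the Jacobian is $F'(x)=\mathrm{Cov}(Vz,Mz)$ under the softmax distribution of $x$.

**Definition 3.3** (VAR transformer). Let $\alpha,K\ge2$ be integers and $n=\alpha^{K-1}$. Layer $k\le K$ receives maps $Y_{k,r}$ of side $\alpha^{r-1}$ for $1\le r\le k$. Its function $F_k$ uses all their tokens as keys, and
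$$Y_{k,1}=X_{\rm init},\qquad X_{k,r}=F_k\circ Y_{k,r},\qquad Y_{k+1,r+1}=\phi_{\rm up}(X_{k,r}).$$
The maps with $k-r+1=l$ form *lineage $l$*. It is born at layer $l$ and has side $\alpha^{k-l}$ at layer $k$.

### 3.3 Stages 2 and 3: Reconstruction and Decoder

Stage 2 interpolates each $X_{K,r}$ with $r<K$ to side $n$, applies a $3\times3$ convolution to each of the $K$ maps, and adds the results. Stage 3 consists of a constant number of $3\times3$ convolutions, attention layers, constant-factor interpolations and residual sums. Its last map is the output image.

Implicit constants depend only on $W$ and the layout of Stage 3. They do not depend on $\alpha$.

### 3.4 Gain and Landmarks

**Definition 3.4** (Bound and gain). A model, including its initial token, has *bound* $B\ge2$ if all its tokens, matrices $M,V$ and convolution taps have norm at most $B$. Let $\lambda_k$ be the larger of $1/B$ and $\sup\|F_k'(x)\|$, where $x$ ranges over the convex hull of the tokens of $Y_{k,r}$, for each $r$ separately. The *gain* is the largest product
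$$\prod_{k=a}^{b}\kappa^2\lambda_k$$
over intervals of layers, including the empty interval.

If all entries of tokens and weights are at most $R\ge1$ in absolute value, one may take $B=\max(2,d^2R^2)$.

**Definition 3.5** (Landmark model). Attach a nonzero vector $\nu\in\mathbb R_{\ge0}^m$ to each map of side $m$ that enters an attention layer. The *landmark model* gives the key at position $(i,j)$ weight $\nu_i\nu_j$ in both sums of (2). Nothing else changes.

## 4 Computational Limits

In this section $\alpha=2$, $W$ is the cubic B-spline, $n$ is large, and
$$T=\lceil\sqrt{\log n}\rceil,\qquad\omega=2^{-4T},\qquad\xi=\omega^2.$$

### 4.1 Old Lineages as Hidden Units

The transformer has no feed-forward layers, but its old lineages can act as hidden units for a younger one.

**Lemma 4.1** (Simulation, proved in Appendix A). *Let $c=O(T)$ and $u_0\in[-1,1]^c$. Let $G_1,\dots,G_s:\mathbb R^c\to\mathbb R^c$, $s\ge1$, be polynomial maps, each with degree $O(1)$, $O(T)$ monomials and coefficients of size $O(1)$. Suppose $b:=K-1-s\ge b_0$, for a suitable $b_0=O(T)$.*

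*Then one can choose $X_{\rm init}$ and layers $1,\dots,K-1$, with $d=O(T)$ and $B=2^{O(T)}$, and designate $c$ coordinates as the data $u$. As long as the data of lineage $b$ stay in $[-2,2]^c$, the following hold.*

1. *Up to error $\xi$ per layer, lineage $b$ leaves layer $b$ with data $u_0$, and layer $b+i$ applies $G_i$ to its data.*
2. *$\lambda_k\le1$ for $k\le b$, and $\lambda_{b+i}\le\max(1,\sup\|G_i'\|)+\xi$, where the supremum is over the convex hull of the incoming data of lineage $b$.*
3. *All other tokens enter layer $K$ with $|u|\le\xi$.*

### 4.2 The Lower Bound

**Theorem 4.2** (Formal version of Theorem 1.1). *There is a constant $C$ such that, for every $2^{CT}\le\Gamma\le n$, some model with $d\le CT$, bound $2^{CT}$ and gain at most $\Gamma$ has the following properties at layer $K$.*

- *(a) Any nonnegative weighting of the keys that reproduces the layer's output within $\omega$ has support at least $\Gamma^22^{-CT}$.*
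- *(b) Any matrix that approximates $A$ entrywise within a factor $1\pm\frac12$ has rank at least $\Gamma^22^{-CT}$.*

*Proof.* Let $t=\lfloor\log\Gamma\rfloor-C'T$ for a large constant $C'$. We apply Lemma 4.1 with $s=t+4$, and set the weights of Stages 2 and 3 to zero.

**Part 1. Creating coordinates.** Identify basis vectors with monomials $x_ax_{a'}$, and let $u_0=x_0^2$. If a map has token $x_ax_{a'}$ at each position $(a,a')$, its interpolation has token $\ell_i\ell_j$ at $(i,j)$, where $\ell_i=\sum_aU_{ia}x_a$.

This token determines the unordered pair $\{i,j\}$. Starting from side $1$, this holds because $\ell_0=\frac23x_0$ and $\ell_1=\frac{23}{48}x_0$. From larger sides, the rows of $U$ are truncated shifts of $(1,4,1)/6$ and $(1,23,23,1)/48$. The first maximal entry of row $i$ is in column $\lfloor i/2\rfloor$, and its ratio to an adjacent entry reveals the parity of $i$. So no two $\ell_i$ are proportional, and unique factorization applies.

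Polynomial interpolation on fixed finite sets therefore gives $G_1,G_2,G_3$ that restore the monomial form at sides $2,4,8$. At side $16$ it gives a map $G_4$ that writes $(e^{\mathrm i\omega i},e^{\mathrm i\omega j})$ into two complex *active* channels on the square $Q_0=\{(i,j):i<8\le j\}$. Mirror-image positions get the same values, and everything else becomes zero. These four maps have $O(1)$ coefficients and Lipschitz constants, so the error so far is $O(\xi)$.

**Part 2. Doubling the phase.** In step $l=1,\dots,t$, the map $G_{4+l}$ applies
$$\psi(z)=z^2(3-|z|^2)/2$$
to both active channels. When $l\equiv t\pmod T$, it also writes the two results into fresh *memory* channels. All other memory channels are copied. There are $c'=2\lceil t/T\rceil=O(T)$ memory channels.

For $r=|z|\le1.1$ we have $|\psi(z)|\le r$. The singular values of $\psi'$ are $r(3-r^2)$ and $|3r-2r^3|$, both at most $2$. Hence all channels have modulus at most $1+O(K\xi)$. Each step has Jacobian norm at most $2$, or $2\sqrt2$ if it writes. Layer $K$ has $\lambda_K\le8B^4$ by Lemma B.1. The gain is therefore at most $2^{t+O(T)}\le\Gamma$.

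Let $Q_l$ consist of the pixels whose $4\times4$ block of parents lies in $Q_{l-1}$. It is a square of side $6+2^{l+1}$. We claim that on $Q_l$ the first active channel equals $e^{\chi_l}$, where, up to errors $O((l+1)\omega^2)$,

- $\operatorname{Re}\chi_l=0$, and
- $\operatorname{Im}\chi_l$ has vertical differences $\omega$ and horizontal differences $0$.

This holds for $l=0$. While the errors are below $\omega$, the function $\chi_{l-1}$ varies by $O(\omega)$ on each parent block. Hence $\phi_{\rm up}(e^{\chi_{l-1}})=\exp(\phi_{\rm up}\chi_{l-1}+O(\omega^2))$. Also, $\psi(e^\chi)=\exp(\operatorname{Re}\chi+2\mathrm i\operatorname{Im}\chi+O(\omega^2))$ whenever $\operatorname{Re}\chi=O(\omega)$. Thus
$$\chi_l=\phi_{\rm up}(\operatorname{Re}\chi_{l-1})+2\mathrm i\,\phi_{\rm up}(\operatorname{Im}\chi_{l-1})+O(\omega^2).$$
Differences of $2\phi_{\rm up}(f)$ are convex combinations of differences of $f$ in the same direction. So the errors only add, and the claim follows since $K\omega=o(1)$. The second active channel behaves in the same way, with the directions exchanged.

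**Part 3. Separation.** Consider a pixel $x\in Q_{t+1}$ at the input of layer $K$, with memory vector $w$. A channel written in step $l$ is, up to $O(K\xi)$, a convex combination of the values written at pixels of $Q_l$ within sup-distance $4$ of $2^{l-t-1}x$. Hence $|w|^2=c'\pm O(T\omega)$. Every token of the layer has a memory vector $w'$ with $|w'|^2\le c'+O(T\omega)$.

Take two pixels of $Q_{t+1}$ at sup-distance $h\ge2/\omega$. Over the writing steps $l$, the numbers $\omega h2^{l-t-1}$ start below $1$, end at $1$ or above, and grow by factors of $2^T$. So one of them lies in $[2^{-T},1]$. Up to a factor $1+o(1)$, it is the phase difference of the two pixels in one of the channels written at that step. Their memory vectors are therefore at least $2^{-T-1}$ apart.

A grid of spacing $2/\omega$ in $Q_{t+1}$ thus gives a $2^{-T-1}$-separated set $\mathcal W$ of memory vectors, with $|\mathcal W|\ge4^{t+1}\omega^2=\Gamma^22^{-O(T)}$.

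**Part 4. The last layer.** Give layer $K$ the logits $\omega^{-2}\langle w,w'\rangle$ and the values $w'$. Under a softmax on $N$ keys, the mean logit is at least the maximum minus $\ln N$. So the output $o$ at $w\in\mathcal W$ satisfies $\langle w,o\rangle\ge c'-O(T\omega)$.

If a convex combination of selected values is within $\omega$ of $o$, some selected $w'$ also has $\langle w,w'\rangle\ge c'-O(T\omega)$. Then $|w-w'|=O(\sqrt{T\omega})<2^{-T-2}$. No key can serve two elements of $\mathcal W$, which proves (a).

After positive row and column scalings, the submatrix of $A$ on $\mathcal W$ has entries $\exp(-|w-w'|^2/(2\omega^2))$. These equal $1$ on the diagonal and are at most $n^{-3}$ elsewhere. Any $(1\pm\frac12)$-approximation is strictly diagonally dominant, which proves (b). ∎

## 5 Provably Efficient Criteria

We return to general $\alpha$ and $W$. Put $\delta_0=1/(64KB^7)$.

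### 5.1 Universal Landmarks

The main lemma places every row of every map, and every analytic function of that row, near one fixed space of small dimension.

**Lemma 5.1** (Landmark tables, proved in Appendix B). *Let $\tau\ge2$ and let $p\ge1$ be an integer. There is $N_p=O(K)^p$ such that the following holds. From the architecture and $B,\Gamma,\tau,p$ alone, in time $n\,\mathrm{poly}(K,N_p)$, one can compute for each map $Z$, of side $m$, a set $S\subseteq\langle m\rangle$, a vector $\nu\ge0$ and an $m\times m$ matrix $P$. For some subspace $\mathcal E\subseteq\mathbb R^m$ containing the constants, they satisfy:*

1. *$|S|\le\Gamma\tau N_p(KB)^{O(1)}\log n$, and $\nu$ is supported on $S$. Each row of $P$ is supported on at most $N_p$ elements of $S$, with entries in $[-2,2]$.*
2. *$\sum_j\nu_jf(j)=\sum_jf(j)$ and $Pf=f$ for all $f\in\mathcal E$.*
3. *Take any model with bound $B$ and gain at most $\Gamma$. Let $g$ be a scalar function, real at real points and holomorphic near the closed complex $\delta_0$-balls around the tokens of $Z$. Then for each row $i$, some $f\in\mathcal E$ satisfies*
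$$|g(Z(i,j))-f(j)|\le\tau^{-p}\max_{|h|\le\delta_0}|g(Z(i,j)+h)|\qquad\text{for all }j.$$
*The same holds for columns.*

### 5.2 Error Propagation Analysis

Fix a model with bound $B$ and gain at most $\Gamma$, and use the vectors $\nu$ of Lemma 5.1.

**Lemma 5.2** (One layer). *Suppose $\eta:=4B^2\tau^{-p}\le1/3$. On its exact input, each landmark attention layer has error at most $72B^4\tau^{-p}$.*

*Proof.* Fix a query $x$ and put $E(z)=e^{x^\top Mz}$. Let $g(z)$ be either $E(z)$ or $E(z)v^\top Vz$, with $v$ a real unit vector. Then $|g(z+h)|\le4B^2E(z)$ for $|h|\le\delta_0$. Write $g_{ij}=g(Z(i,j))$ for an input map $Z$. Parts 2 and 3 of Lemma 5.1 give
$$\Big|\sum_j(\nu_j-1)g_{ij}\Big|\le\eta\sum_j(\nu_j+1)E_{ij}.$$
Taking $g=E$ shows that $\sum_j\nu_jE_{ij}\le2\sum_jE_{ij}$. So the right side is at most $3\eta\sum_jE_{ij}$. Applying this to rows and then to columns gives
$$\Big|\sum_{i,j}(\nu_i\nu_j-1)g_{ij}\Big|\le3\eta\sum_{i,j}E_{ij}+3\eta\sum_{i,j}\nu_jE_{ij}\le9\eta\sum_{i,j}E_{ij}.$$
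Sum over the input maps. The numerator and denominator of (2) each change by at most $9\eta$ times the exact denominator. The new quotient has norm at most $B^2$, so the error is at most $9\eta(B^2+1)$. ∎

**Lemma 5.3** (Whole model). *There is a constant $C_0$ such that every map of the landmark model has error at most $B^{C_0K}\tau^{-p}$, provided this number is at most $1$.*

*Proof.* Move the inputs of a landmark layer linearly in unit time, each by at most $\delta\le1$. The logits move at speed at most $4B^2\delta$, and the values have norm at most $2B^2$. So the outputs move by at most $B\delta+16B^4\delta\le17B^4\delta$.

Interpolation, convolution and summation multiply errors by at most $\kappa^2$, $9B$ and $K$, respectively. The model has depth $O(K)$, with $O(1)$ summations. Induction using Lemma 5.2 gives the bound. ∎

### 5.3 Running Time and the Main Theorem

For $\epsilon\in(0,1)$, put
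$$L=\log(1/\epsilon)+K\log B,\qquad H=B\cdot\log n\cdot2^{\sqrt{L\log K}}.$$

**Theorem 5.4** (Formal version of Theorem 1.2). *Given the architecture and $B,\Gamma,\epsilon$, one can deterministically compute, in time $nH^{O(1)}$, tables with $\Gamma^2H^{O(1)}$ landmarks. For every model with bound $B$ and gain at most $\Gamma$, in any dimension $d$, the following hold.*

- *(a) Each landmark layer is $\epsilon$-accurate on its exact input, and every map of the landmark model is $\epsilon$-accurate.*
- *(b) After $\Gamma^4d^2H^{O(1)}$ preprocessing time, any output pixel can be computed within $\epsilon$ in time $dH^{O(1)}$.*

*Proof.* Apply Lemma 5.1 with $p=\lceil\sqrt{L/\log K}\rceil$ and $\tau=2^{CL/p}$, for a large constant $C$. Then $\tau,N_p\le2^{O(\sqrt{L\log K})}$, so $|S|\le\Gamma H^{O(1)}$. Moreover $\tau^{-p}=2^{-CL}$, while $N_p=2^{O(L)}$ does not depend on $C$. Lemmas 5.2 and 5.3 give (a).

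For (b), run through the attention layers of the landmark model in order, computing and storing only their landmark tokens. Once the earlier landmarks are stored, a token depends on $O(1)$ tokens in each of the $O(K^2)$ earlier maps. Indeed, tracing back through an interpolation turns a window of radius $w$ into one of radius at most $w/2+2$, and each path contains $O(1)$ convolutions. One attention evaluation costs $O(d^2)+d\,\Gamma^2H^{O(1)}$.

Within the stated time we therefore obtain all landmark tokens, and the output $\widetilde Z$ of the landmark model on its grid $S\times S$. Answer a query $(i,j)$ with $(P\widetilde ZP^\top)_{ij}$, computed channelwise in time $O(dN_p^2)$.

Let $Z$ be the exact output. Apply Lemma 5.1 with $g(z)=v^\top z$ to both terms of
$$Z-PZP^\top=(Z-ZP^\top)+(Z-PZ)P^\top.$$
This bounds the difference by $2B(1+2N_p)^2\tau^{-p}$. Replacing $Z$ by $\widetilde Z$ adds at most $4N_p^2B^{C_0K}\tau^{-p}$. The total is below $\epsilon$ for large $C$. ∎

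**Corollary 5.5.** *Let $\epsilon=1/\mathrm{poly}(n)$ and $d,R\le2^{o(\log n/\log\log n)}$. The image can be computed in time $(n^2+\Gamma^4)n^{o(1)}$, including the tables. Moreover:*

- *If $\kappa=1$ and all $\lambda_k\le\alpha^\theta$ with $\theta\ge0$, one may take $\Gamma=n^\theta$.*
- *If $K\log B=o(\log n)$, one may always take $\Gamma=n^{o(1)}$.*

*Proof.* Since $K\le1+\log n$, we have $L\log K=o(\log^2n)$, so $H=n^{o(1)}$. Layer $1$ has one key, so $\lambda_1=1/B$, which gives the first item. The second follows from $\lambda_k\le8B^4$ (Lemma B.1). ∎

## 6 Discussion

The models of Theorem 4.2 lie in the range of Corollary 5.5. For doubling scales and the B-spline kernel, the worst-case number of keys is therefore $\Gamma^2n^{\pm o(1)}$ for all $\Gamma\le n$. In the worst case, choosing keys adaptively saves only a subpolynomial factor over a fixed mask.

The lower bound concerns keys and rank. We do not know whether the time $\Gamma^4$ is optimal, or whether $\Gamma^2$ keys are needed when $R$ is polylogarithmic.

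The upper bound concerns the continuous model of [KLL+25]. It does not cover codebook sampling or arbitrary learned positional embeddings, which inject new information at each position. We have not measured the gain of trained models.

## 7 Conclusion

The number of keys that a VAR pyramid needs is set by how much its attention layers undo the smoothing of its interpolation layers. Gain $\Gamma$ can create about $\Gamma^2$ essential keys and no more. Their positions can be chosen once, before any weights are known.

# Appendix

**Roadmap.** Appendix A proves Lemma 4.1, and Appendix B proves Lemma 5.1.

## A Proof of the Simulation Lemma

Put $\mu=2^{-b_0}$. Below, $\Lambda$ denotes factors $2^{O(T)}$ that do not depend on $b_0$. We choose $b_0=O(T)$ last, large enough that $\Lambda\mu^{1/3}\le\xi/4$ for all these factors.

**Part 1. Exponential sums.** Let $\eta=\xi^2$. In $G_i$, replace each variable $u_l$ by $(e^{\eta u_l}-1)/\eta$ and expand. The result is $\sum_{r=1}^Jc_re^{\eta\langle m_r,u\rangle}$, with $|m_r|=O(1)$ and $|c_r|\le\Lambda$. After padding with zero terms, $J$ is the same for all $i$ and $T\le J=O(T)$. For any probability vector $\pi$, put
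$$\widehat G_i(u)=\frac{\sum_rc_re^{\eta\langle m_r,u\rangle}}{\sum_r\pi_re^{\eta\langle m_r,u\rangle}}.$$
On $[-3,3]^c$, the numerator and denominator are within $\eta T^{O(1)}$ of $G_i$ and $1$ in the $C^1$ norm. Hence $\widehat G_i$ is within $\xi/2$ of $G_i$ in that norm.

**Part 2. The dictionary.** A token is a pair $(y,u)$. The vector $y$ has a coordinate $*$ and $2J$ *label* coordinates, split into two banks of size $J$. Let $X_{\rm init}=(e_*,0)$. Logits and values will depend on a key $(y',u')$ only through $y'$.

Lineage $l\le2J$ gets label $l$, and each later lineage other than $b$ gets label $1$. These are the *dictionary* lineages. At the birth of a lineage with label $a$, set $Ve_*=(e_a,0)$. At layer $b$, set $Ve_*=(\bar y,u_0)$, where $\bar y$ is the uniform probability vector on the first bank. The later tokens of lineage $b$ are called *working* tokens.

We first analyze an *ideal run*, in which every non-working query attends only to its keys of largest logit.

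Layers $k\le b$ use the logit $\beta\langle y,y'\rangle$, with $\beta$ chosen below. The token $X_{\rm init}$ attends to itself. A dictionary map that leaves a layer with $y=e_a$ enters the next with $y=\theta e_a$, where $\theta$ is a product of two row sums of $U$. Thus $\theta$ lies in a fixed finite subset of $[1/5,1]$. In a map of side $m$, it equals $1$ at all but $O(m)$ positions.

Such tokens attend to the keys of label $a$ with the largest $\theta$, say $\theta_a$, with a logit gap of $\Omega(\beta)$. We set the $y$-part of $Ve_a$ to $e_a/\theta_a$, so they again leave with $y=e_a$. After layer $b$, every $\theta_a$ equals $1$.

**Part 3. The working layers.** At layer $k=b+i$, call the banks $\mathcal A$ and $\mathcal B$. Initially $\mathcal A$ is the first bank, and the two swap roles after each layer. Index the terms of $\widehat G_i$ by $\mathcal B$, and use the logit
$$\beta\langle y,y'\rangle-\beta^2\sum_{\substack{a\ne a'\\\text{in one bank}}}y_ay'_{a'}+\eta\sum_{r\in\mathcal B}\langle m_r,u\rangle y'_r.$$
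The middle term lets a pure label attend to itself, but drives a mixture of labels away from its own bank.

Call a key *regular* if $y'=e_r$ for some $r\in\mathcal B$. Let $\pi_r$ be the fraction of regular keys with $y'=e_r$. There are $O(4^k)$ keys in all, and $\Omega(4^{k-2J})$ regular keys for each $r$. So $\pi_r=\Omega(4^{-2J})$. Set the data part of $Ve_r$ to $c_r/\pi_r$ for $r\in\mathcal B$, and to $0$ for $r\in\mathcal A$.

Put $\rho=4^{-3J}$. Choose $\beta\le\Lambda$ to exceed $1/\rho$ and the norms of all these data parts by a factor $2^T$. We maintain that working tokens enter each layer with
$$y_*=0,\qquad y_a\in[\rho,1]\ \ (a\in\mathcal A),\qquad y_r\in[0,\mu/\rho]\ \ (r\in\mathcal B).\tag{3}$$
This holds at layer $b+1$.

Under (3), a dictionary query has logit at most $o(\beta)$ on every key outside the dictionary maps of its own label. So dictionary tokens and $X_{\rm init}$ behave as in Part 2.

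Now take a query in the convex hull of the working tokens. It satisfies (3), and its logits are as follows.

- On dictionary keys of bank $\mathcal A$, they are at most $(\beta-\beta^2\rho)/5\le-\beta$.
- On a regular key of label $r$, the logit is $\eta\langle m_r,u\rangle\pm\Lambda\mu$.
- On the remaining keys, they are at most $1$. These keys are $X_{\rm init}$, the working tokens, and tokens with $\theta<1$. Their number is $O(4^{k-b}+2^k)=O(\mu4^k)$.

The non-regular keys therefore get total mass $O(4^{2J}\mu)\le\mu/\rho$, and each label of $\mathcal B$ gets mass at least $5\rho$. All values have $y_*=0$ and label coordinates in $[0,1]$. So after interpolation, (3) holds with the banks swapped.

The softmax distribution is within total variation $\Lambda\mu$ of the distribution on regular keys that gives label $r$ mass proportional to $\pi_re^{\eta\langle m_r,u\rangle}$. Also $|Vz|,|Mz|\le\Lambda$ for all keys. Hence the data output is $\widehat G_i(u)\pm\Lambda\mu$. Likewise, the Jacobian $\mathrm{Cov}(Vz,Mz)$ is within $\Lambda\mu$ of a matrix with three properties:

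- its norm is at most $\Lambda$;
- its $(u,u)$ block is $\widehat G_i'(u)$;
- its rows and columns in $\mathcal A\cup\{*\}$ vanish.

In layer $K-1$ only, add $2\beta y'_*\sum_{r\in\mathcal B}y_r$ to the logit. The estimates for working queries are unaffected. Dictionary queries of bank $\mathcal B$ now attend to $X_{\rm init}$, with gap $\Omega(\beta)$. So every non-working token leaves this layer with $u=0$.

**Part 4. Rescaling.** At the entrance of each layer after $b$, change coordinates by multiplying bank $\mathcal B$ by $\mu^{-1/3}$ and bank $\mathcal A$ by $\mu^{1/3}$. This fixes $X_{\rm init}$, commutes with interpolation, and is absorbed into the matrices $M$ and $V$. Afterwards $B=2^{O(T)}$.

Since the banks swap, both the rows and the columns of the Jacobian in $\mathcal B$ are multiplied by $\mu^{1/3}$. No entry grows by more than $\mu^{-2/3}$. So the Jacobian is within $\Lambda\mu^{1/3}\le\xi/4$ of $\widehat G_i'(u)\oplus0$.

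**Part 5. The true run.** On the convex hull of a non-working map, the softmax puts all but $O(n^2)e^{-\Omega(\beta)}$ of its mass on keys with one common $y'$. There, both the Jacobian and the deviation from the ideal layer are at most $B^{O(1)}n^2e^{-\Omega(\beta)}$.

Differentiating the softmax shows that outputs and Jacobians are $B^{O(1)}$-Lipschitz in the query and the keys. The true and ideal runs therefore differ by at most $B^{O(K)}e^{-\Omega(\beta)}$. This is $n^{-\omega(1)}$, since $\beta\ge2^T$. All three claims follow. ∎

## B Construction of the Landmarks

Throughout, each function $F$ has its keys fixed at their exact values. It is thus a function of a single token.

### B.1 Regularity of Layers and Maps

**Lemma B.1** (Analyticity). *For real $x$, we have $\|F'(x)\|\le8B^4$. The function $F$ is holomorphic within distance $1/(4B^2)$ of $x$, and for complex $|h|\le\delta_0$,*
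$$|F(x+h)-F(x)|\le\Big(\|F'(x)\|+\frac1{KB}\Big)|h|.$$
*At an input token of transformer layer $k$, this is at most $(1+1/K)\lambda_k|h|$.*

*Proof.* Under the softmax distribution of $x$, we have $F(x+h)=\mathbb E[e^{h^\top Mz}Vz]/\mathbb E[e^{h^\top Mz}]$. For $|h|\le1/(4B^2)$, each exponential is within $0.29$ of $1$, so $|F(x+h)|\le2B^2$. Cauchy's estimates bound the derivative by $8B^4$. For $|h|\le\delta_0$, they bound the second-order remainder by $64B^6|h|^2\le|h|/(KB)$. ∎

Let $\Gamma_k$ be the largest product $\prod_{l=a}^k\kappa^2\lambda_l$ ending at $k$, including the empty product.

**Lemma B.2** (Smoothness away from the boundary). *Let $Y=\phi_{\rm up}(X_{k,r})$ have side $m$, in Stage 1 or Stage 2. If $\sigma>0$, $j/m\in[\sigma,1-\sigma]$ and $j+1<m$, then for every row $i$,*
$$|Y(i,j+1)-Y(i,j)|\le\frac{10\kappa^2B\,\Gamma_k}{\sigma m}.$$

*Proof.* For $s\le r$, let $Y^s=Y_{k-r+s,s}$, and let $Y^{r+1}=Y$. Denote their sides by $m_s$. Let $J_s$ be the set of integers within $4$ of $jm_s/m$. Let $\Delta_s$ be $m_s$ times the largest difference between horizontally adjacent tokens of $Y^s$ in columns of $J_s$.

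Take the largest $s_0\le r$ with $\sigma m_{s_0}\le5$, which exists because $m_1=1$. Any two tokens, including padding, differ by at most $2B$. So (1) gives $\Delta_{s_0+1}\le2\kappa^2Bm_{s_0}\le10\kappa^2B/\sigma$.

For $s_0<s\le r$, the set $J_s$ contains no padding. Since $4/2+2=4$, it contains every column used to interpolate on $J_{s+1}$. By (1) and the definition of $\lambda$, we get $\Delta_{s+1}\le\kappa^2\lambda_{k-r+s}\Delta_s$. Multiplying these inequalities proves the lemma. ∎

### B.2 Graded Deformations

We connect a map to one with constant rows through a complex parameter, and count the functions that can occur as Taylor coefficients.

**Definition B.3.** A *grading of type $(a,b)$* on a column interval $I$ is a sequence of subspaces $\mathcal V_q\subseteq\mathbb R^I$, where $\mathcal V_0$ is the constants and $\dim\mathcal V_q\le ab^{q-1}$ for $q\ge1$.

A *$\delta$-deformation* of a map $Z$ over $\mathcal V$ is a family of complex tokens $Z^\zeta(i,j)$, for all rows $i$ and all $j\in I$, holomorphic near the disc $|\zeta|\le\tau$, such that:

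- $Z^1=Z$, and $|Z^\zeta(i,j)-Z(i,j)|\le\delta$ on the disc;
- in each row and channel, the coefficient of $\zeta^q$, as a function of $j$, lies in $\mathcal V_q$.

Deformations restrict to subintervals.

**Lemma B.4** (Closure). *The following rules hold, and none of the resulting gradings depends on the weights.*

1. *Suppose the columns $I$ of $Y=\phi_{\rm up}(X)$ use at most $c$ columns of $X$, and each row of $Y$ has diameter at most $\delta$ on $I$. Then $Y$ has a $2\tau\delta$-deformation of type $(c+1,1)$.*

*For the other rules, let $Z$ have a $\delta$-deformation over a grading $\mathcal V$ of type $(a,b)$ on $I$.*

2. *There is a grading $\mathcal V^*$ of type $(a,a+b)$ that contains the Taylor coefficients of $g(Z^\zeta)$, for every $g$ that is real at real points and holomorphic near the closed $\delta$-balls around the tokens.*
3. *On an interval that uses only columns of $I$, the interpolation of $Z$ has a $\kappa^2\delta$-deformation of type $(a,b)$, and a convolution of $Z$ has a $9B\delta$-deformation of type $(3a,b)$.*
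4. *When maps are added, the parameters $\delta$ and $a$ add, and $b$ is replaced by the maximum.*

*Proof.* (1) Fix $j_0\in I$ and put $Y^\zeta(i,j)=Y(i,j_0)+\zeta(Y(i,j)-Y(i,j_0))$. Let $\mathcal V_1$ be spanned by the constants and the $c$ relevant columns of $U$. Let $\mathcal V_q=0$ for $q\ge2$.

(2) The point $Z^0(i,j)$ is real and does not depend on $j$. Expand $g$ there. The coefficient of $\zeta^q$ is a linear combination of pointwise products $f_1\cdots f_s$, where $f_l\in\mathcal V_{q_l}$, $q_l\ge1$ and $\sum_lq_l=q$. Let $\mathcal V_q^*$ be the span of all such products. Its dimension is at most
$$\sum_{s=1}^q\binom{q-1}{s-1}a^sb^{q-s}=a(a+b)^{q-1}.$$

(3) Linear mixing of rows and channels preserves membership in $\mathcal V_q$. For interpolation use the spaces $U\mathcal V_q$. For convolution use the sum of three shifts of $\mathcal V_q$. No padding column is involved, so constants go to constants. A bias changes only the constant coefficient.

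(4) Add the families and the subspaces. ∎

### B.3 Deformation of the Whole Model

Let $C_1$ be the product of the interpolation factors of Stage 3. Let $D=\tau\Gamma(KB)^{C_2}$ for a large constant $C_2$. Call an interval $I\subseteq\langle m\rangle$ *admissible* if $|I|\ge C_1$ and, for some $\sigma>0$,
$$I/m\subseteq[2\sigma,1-2\sigma],\qquad|I|/m\le\sigma/D.$$

**Lemma B.5.** *For each map $Z$ and each admissible $I$, there is a grading of type $(O(K),O(K))$, determined by the architecture and $I$, over which $Z$ has a $\delta_0$-deformation in every model with bound $B$ and gain at most $\Gamma$.*

*Proof.* Put $\ell=|I|/m$ and $x=(\min I)/m$. Work backwards from $Z$. Assign to each earlier map on which $Z$ depends the smallest interval containing all columns, including padding, used by the intervals of later maps.

For a map of side $m'$, this interval lies within $m'\ell+w$ of $xm'$, for a constant $w$. This is because an interpolation turns a margin $w'$ into at most $w'/2+2$, and each of the $O(1)$ convolutions on a path adds $1$.

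Call a map *coarse* if $m'\ell<1$, and *fine* otherwise. A coarse map's interval has $O(1)$ columns. A fine map's interval has $O(m'\ell)$ columns. Their relative positions lie in $[\sigma,1-\sigma]$, since $(w+1)\ell\le\sigma$. In particular, none of them is padding.

Maps of side $1$ are coarse, and $Z$ is fine. Since $|I|\ge C_1$, all maps that we meet in Stages 2 and 3 are fine. So every step from coarse to fine is an interpolation of some $X_{k,r}$.

Start a deformation at each such step, using rule 1. By Lemma B.2, its size is
$$2\tau\cdot O(m'\ell)\cdot\frac{10\kappa^2B\,\Gamma_k}{\sigma m'}=O(\tau B\,\Gamma_k/D),$$
and its type is $(O(1),1)$. Now propagate it by rules 2–4.

- **Stage 1.** By Lemma B.1, each later layer $l$ and the interpolation after it multiply the size by at most $(1+1/K)\kappa^2\lambda_l$. Since $\Gamma_k\prod_{l=k+1}^{k'}\kappa^2\lambda_l\le\Gamma$, the size stays $O(\tau B\Gamma/D)$. The type stays $(O(1),O(K))$.
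- **Stage 2.** The convolutions and the sum multiply the size by $O(KB)$, and give type $(O(K),O(K))$.
- **Stage 3.** The size grows by a factor $B^{O(1)}$, and the type remains $(O(K),O(K))$.

For large $C_2$ all these sizes are at most $\delta_0$. This justifies each use of Lemma B.1 inductively. ∎

### B.4 Proof of Lemma 5.1

**Partition.** Make column $0$ a singleton. For each $s\ge0$, the columns with $2^s\le\min(j,m-j)<2^{s+1}$ form at most two intervals. Cut them into pieces of length $\max(1,\lfloor2^{s-1}/D\rfloor)$, allowing a shorter last piece. Split every piece shorter than $C_1$ into singletons. This gives $O(D\log n)$ pieces in total. Each is a singleton or is admissible with $\sigma=2^{s-1}/m$.

**The space.** For a singleton $I$, let $\mathcal E_I=\mathbb R$. For any other piece, take $\mathcal V$ from Lemma B.5 and let $\mathcal E_I=\sum_{q\le p}\mathcal V_q^*$. Its dimension is at most $N_p=O(K)^p$. Put $\mathcal E=\bigoplus_I\mathcal E_I$.

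For part 3, let $f(j)$ be the degree-$p$ Taylor polynomial of $\zeta\mapsto g(Z^\zeta(i,j))$, evaluated at $\zeta=1$. On singletons take the exact value. Then $f\in\mathcal E$ by rule 2. Cauchy's estimate on $|\zeta|=\tau$ gives the error bound, because $\sum_{q>p}\tau^{-q}\le\tau^{-p}$.

Transposing every convolution stencil transposes every map, and preserves the bound and the gain. So the same space $\mathcal E$ serves for columns.

**The tables.** Fix a basis of $\mathcal E_I$, of size $N\le N_p$. Let $v_j\in\mathbb R^N$ list its values at $j\in I$.

Start with all weights $\nu_j=1$. While more than $N$ weights are positive, find a linear dependence among $N+1$ of the corresponding vectors. Move the weights along it until one vanishes. This preserves nonnegativity and $\sum_j\nu_jv_j$, and it defines $\nu$ on $I$.

For $P$ we use the barycentric spanner theorem [AK08]. Given finitely many vectors spanning $\mathbb R^N$, it finds $N$ of them such that every given vector is a linear combination of these with coefficients in $[-2,2]$. It uses $\mathrm{poly}(N)$ arithmetic operations and linear optimizations over the set. The coefficients of $v_j$ form row $j$ of $P$.

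Let $S$ collect the at most $2N_p$ indices selected in each piece. This proves parts 1 and 2.

**Time.** The rules of Lemma B.4 give explicit spanning sets for the spaces of degree at most $p$. These have at most $N_p$ elements, and they live on intervals of length $O(|I|)$. So each piece takes $|I|\,\mathrm{poly}(K,N_p)$ time. Summing over the pieces and the $O(K^2)$ maps completes the proof. ∎
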